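\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,mathpazo}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exl}[thm]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{$\blacksquare$\medskip}

\newcommand{\Eqref}[1]{Eq.\,(\ref{#1})}
\newcommand{\ep}{\epsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Zero-sum stochastic games with finitely additive evaluations: when the value can be restored}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-sum stochastic game may have no uniform value if it has finitely many states and compact action sets, or if it is finite with a hidden state and public signals. We show that in both classes the failure disappears once the stages are suitably reweighted. More generally, consider a game with countably many states, compact action sets, bounded continuous rewards, continuous transitions and observed actions. Suppose that its finite-horizon value functions, over all normalized stage weights, form a totally bounded set. We prove that the game has a uniform value for some nonincreasing, nonsummable sequence of weights, which depends on the game. It therefore has a value when expected rewards are aggregated by a suitable diffuse charge satisfying the time value of money principle. When rewards and transitions may depend on the stage, the existence of one charge that serves all these games is independent of ZFC. Total boundedness cannot be dropped: using the distortion of Hilbert space, we construct a deterministic game of perfect information, with countably many states and finitely many actions, that has no value under any diffuse charge.
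\end{abstract}

\section{Introduction}

Flesch, Predtetchinski, Sudderth and Venel [2026] evaluate a strategy by integrating its stream of expected rewards against a diffuse charge, a finitely additive probability on the stages that vanishes on finite sets. They show that a badly chosen charge can leave a finite Markov decision process without optimal strategies. Neyman [2026] shows that a badly chosen charge, even a translation invariant one, can leave the Big Match without a value. In both cases the charge is to blame. Call a diffuse charge \emph{patient} if it satisfies the time value of money principle. Under a patient charge, every finite Markov decision process has an optimal strategy (Neyman [2023]), and every finite zero-sum stochastic game has a value, because it has a uniform value (Mertens and Neyman [1981]).

This paper asks the reverse question. If a game is badly behaved in the long run, can a well chosen charge give it a value?

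The question is relevant as soon as one leaves the finite model. Vigeral [2013] found a game with finitely many states and compact action sets in which the $n$-stage values do not converge. Ziliotto [2016] found one with finitely many hidden states, finitely many actions and public signals. These games have no uniform value. Positive results for the two classes rely on additional structure, such as definability (Bolte, Gaubert and Vigeral [2015]) or a Doeblin condition (Chatterjee, Lurie, Saona and Ziliotto [2026]).

We consider zero-sum games with countably many states, compact action sets, and bounded continuous data. We call such a game \emph{precompact} if its finite-horizon value functions, over all normalized stage weights, are totally bounded in the supremum norm. Both classes above consist of precompact games. We prove three results.

First, every precompact game has a uniform value for the weighted averages $\sum_{t\leq n}w_tr_t/\sum_{t\leq n}w_t$ of the rewards, for some weights $w_1\geq w_2\geq\cdots>0$ with infinite sum that depend on the game (cf.~Theorem~\ref{thm-main}). Thus the conclusion of Mertens and Neyman holds in both classes, with no additional structure, after a change of the summation method. In particular, the game has a value under some patient charge.

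Second, under the continuum hypothesis a single patient charge gives a value to all precompact games (cf.~Theorem~\ref{thm-many}). It is also consistent with ZFC that no diffuse charge does so (cf.~Theorem~\ref{thm-fd}). The latter result uses games whose rewards and transitions depend on the stage.

Third, without precompactness the answer is negative. We construct a deterministic game of perfect information, with countably many states and finitely many actions, that has no value under any diffuse charge (cf.~Theorem~\ref{thm-counter}). The construction rests on the solution of the distortion problem by Odell and Schlumprecht [1994], and every example of this kind exhibits a distortion phenomenon (cf.~Section~\ref{sec-concluding}).

In a precompact game the $n$-stage values trivially converge along a subsequence. This is not enough, because one strategy has to be good for all long horizons at once. The proof of Theorem~\ref{thm-fd} contains a game in which all finite-horizon values equal $\frac12$, and yet player~1 can guarantee nothing under a limit of these evaluations. We obtain good strategies by dividing time into rounds in which the weights are almost self-similar. This produces one function that almost solves the Shapley equation of a round for all discount rates simultaneously, and then the strategy of Mertens and Neyman [1981] applies.

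Several ingredients are borrowed. Total boundedness of value functions is the condition used by Renault [2014] for one-player problems. Our use of Ramsey's theorem is the spreading model argument of Brunel and Sucheston [1974]. Almost self-similar vectors go back to Krivine [1976], and related constructions appear in Odell, Rosenthal and Schlumprecht [1993] and Matou\v{s}ek and R\"odl [1995]. The two set-theoretic arguments are modeled on those for medial limits, by Mokobodzki (see Meyer [1973]) and Larson [2009].

Sections~\ref{sec-prel} and~\ref{sec-mod} contain the preliminaries and the model. The positive results are in Section~\ref{sec-ex} and the negative ones in Section~\ref{sec-nonex}. Section~\ref{sec-concluding} concludes.

\section{Preliminaries}\label{sec-prel}

We work in ZFC unless a further axiom is named, and write $\NN=\{1,2,\ldots\}$.\medskip

\noindent\textbf{Charges.} A \emph{charge} is a finitely additive probability $\mu$ defined on all subsets of $\NN$. It is \emph{diffuse} if it vanishes on finite sets. We write $\mu(g)$ for the integral of a bounded sequence $g=(g_t)_{t\in\NN}$. The set of charges is compact in the topology of pointwise convergence, and each map $\mu\mapsto\mu(g)$ is continuous.\medskip

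\noindent\textbf{Weighted averages.} A \emph{weight sequence} is a bounded nonnegative sequence $w$ with $\sum_t w_t=\infty$. Whenever the denominator is positive, let
\[M^w_n(g)\,=\,\frac{w_1g_1+\cdots+w_ng_n}{w_1+\cdots+w_n}.\]
A charge $\mu$ \emph{follows} $w$ if for every bounded $g$
\begin{equation}\label{eq-follow}
\liminf_{n\to\infty}M^w_n(g)\,\leq\,\mu(g)\,\leq\,\limsup_{n\to\infty}M^w_n(g).
\end{equation}
Such charges are diffuse, and every accumulation point of the charges $M_n^w$ is one. By Neyman [2023, Theorem 2], the patient charges are exactly those that follow $(1,1,\ldots)$, and we use this as the definition. If $w$ is nonincreasing, then every charge that follows $w$ is patient. Indeed, summation by parts writes $M_n^w$ as a convex combination of ordinary averages, in which the coefficient of any fixed average tends to $0$.\medskip

\noindent\textbf{Block sequences.} An \emph{evaluation} is a probability $\theta$ on $\NN$ with finite support. A \emph{block sequence} is a sequence $\Theta=(\theta_n)_{n\in\NN}$ of evaluations such that the support of $\theta_n$ lies entirely before that of $\theta_{n+1}$. A block sequence $\Theta'$ \emph{refines} $\Theta$ if all but finitely many of its terms are convex combinations of terms of $\Theta$. Late terms of $\Theta'$ can only involve late terms of $\Theta$, so this relation is transitive.

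Every countable chain $\{\Theta^1,\Theta^2,\ldots\}$ for this relation has a common refinement. For its $j$th term, take a term of the finest among $\Theta^1,\ldots,\Theta^j$, so late that it comes after the term chosen before and is a convex combination of terms of each of $\Theta^1,\ldots,\Theta^j$.

\section{The model}\label{sec-mod}

\subsection{Stochastic games}

\textbf{The game.} A \emph{game} consists of:
\begin{itemize}
\item A finite or countable state space $S$, with an initial state $s^*$.
\item Nonempty compact metric action sets $A(s)$ and $B(s)$, for each $s\in S$.
\item Rewards $r_t(s,a,b)\in[0,1]$ and transition probabilities $p_t(s'|s,a,b)$, which are continuous in $(a,b)$ for each $t\in\NN$ and $s,s'\in S$.
\end{itemize}
At stage $t$, knowing all past states and actions and the current state $s_t$, players 1 and 2 simultaneously choose $a_t\in A(s_t)$ and $b_t\in B(s_t)$. Player 2 pays $r_t=r_t(s_t,a_t,b_t)$ to player~1, and the next state is drawn from $p_t(\cdot|s_t,a_t,b_t)$. We write $r=(r_t)_{t\in\NN}$ for the random stream of rewards. Strategies $\sigma$ and $\tau$ of the two players are Borel maps from histories to mixed actions. A state is \emph{reachable} at stage $t$ if it has positive probability at that stage under some pair of strategies.

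The game is \emph{homogeneous} if its rewards and transitions do not depend on $t$. It has \emph{perfect information} if in each state one of the players has a single action.\medskip

\noindent\textbf{Finite horizons.} Let $t\leq t'$, let $\theta$ be a nonnegative function on $\NN$ vanishing outside $[t,t')$, and let $f:S\to\RR$ be bounded. We denote by $V_{t,t'}(\theta,f)(s)$ the value of the game that starts at stage $t$ in state $s$ and has payoff $\sum_j\theta(j)r_j+f(s_{t'})$. By Scheff\'e's lemma, the expectation of a bounded function of the next state is continuous in the actions. So, by the minimax theorem and backward induction, this value exists and both players have Markov strategies that are optimal for all $s$. With $\|\cdot\|$ the supremum norm on $S$,
\begin{equation}\label{eq-lip}
\|V_{t,t'}(\theta,f)-V_{t,t'}(\theta',f')\|\,\leq\,\|\theta-\theta'\|_1+\|f-f'\|.
\end{equation}
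If $\theta$ vanishes outside $[t,t')$ and $\theta'$ vanishes outside $[t',t'')$, then
\begin{equation}\label{eq-dp}
V_{t,t''}(\theta+\theta',f)\,=\,V_{t,t'}\big(\theta,V_{t',t''}(\theta',f)\big).
\end{equation}
We abbreviate $V_{t,t'}(\theta,0)$, which does not depend on $t'$, by $V_t(\theta)$. Clearly $V_t(\lambda\theta)=\lambda V_t(\theta)$ for $\lambda\geq0$.\medskip

\noindent\textbf{Precompact games.} A game is \emph{precompact} if the set
\[\{V_t(\theta)\colon t\in\NN,\ \theta\text{ is an evaluation vanishing before stage }t\}\]
is totally bounded in the supremum norm.

\begin{exl}\label{ex-finite}\rm
Every game with finitely many states is precompact, since the set above lies in $[0,1]^S$. This covers the game of Vigeral [2013]. $\blacklozenge$
\end{exl}

\begin{exl}\label{ex-hidden}\rm
In a \emph{hidden stochastic game} the sets of states, actions and signals are finite. The players share a prior on the state and observe only the actions and a public signal. Let $S$ be the set of public histories, and average rewards and signal probabilities with respect to the common posterior. This gives a game in our sense, with the same strategies and the same expected stage rewards.

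The number $V_t(\theta)(s)$ depends on $s$ only through the posterior. It is $1$-Lipschitz in the posterior for the $\ell^1$-norm, because the payoff of each pair of continuation strategies is a linear function of the posterior with coefficients in $[0,1]$. By the Arzel\`a--Ascoli theorem, the game is precompact. This covers the game of Ziliotto [2016]. $\blacklozenge$
\end{exl}

\subsection{Long-run values}

\textbf{The value under a charge.} For a diffuse charge $\mu$, the payoff is
\[u_\mu(\sigma,\tau)\,=\,\int_{t\in\NN}\EE_{\sigma,\tau}[r_t]\;\mu(dt).\]
The game \emph{has a value under $\mu$} if the lower value $\sup_\sigma\inf_\tau u_\mu(\sigma,\tau)$ equals the upper value $\inf_\tau\sup_\sigma u_\mu(\sigma,\tau)$.\medskip

\noindent\textbf{The $w$-uniform value.} Let $w$ be a weight sequence. A number $v$ is the \emph{$w$-uniform value} if for every $\ep>0$ there are $\sigma^*$, $\tau^*$ and $n_0$ such that, for all $\sigma$, $\tau$ and $n\geq n_0$,
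\begin{align}
\EE_{\sigma^*,\tau}[M_n^w(r)]&\geq v-\ep, & \EE_{\sigma,\tau^*}[M_n^w(r)]&\leq v+\ep,\label{eq-unif}\\
\EE_{\sigma^*,\tau}\big[\liminf_{m\to\infty} M_m^w(r)\big]&\geq v-\ep, & \EE_{\sigma,\tau^*}\big[\limsup_{m\to\infty} M_m^w(r)\big]&\leq v+\ep.\label{eq-path}
\end{align}
For constant weights this is the notion of Mertens and Neyman [1981].\footnote{In a hidden stochastic game, \Eqref{eq-path} refers to the rewards averaged with respect to the posterior. For \Eqref{eq-unif} and for $u_\mu$, this makes no difference.} By \Eqref{eq-follow} and \Eqref{eq-unif}, a game with $w$-uniform value $v$ has value $v$ under every charge that follows $w$.

\section{Existence of the value}\label{sec-ex}

\subsection{A charge for a given game}

\begin{thm}\label{thm-main}
For every precompact game there is a positive nonincreasing weight sequence $w$ such that the game has a $w$-uniform value from every initial state. In particular, the game has a value under some patient charge.
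\end{thm}

\noindent\textbf{Intuition:} Think of an evaluation as a pattern of weights placed on widely separated blocks of stages. By Ramsey's theorem, we can arrange that the value depends essentially on the pattern alone. We then find a pattern $u$ that looks almost like a copy of $u$ with total weight $\lambda$, followed by a copy with total weight $1-\lambda$. The first copy is one round of play, and the second is the future. So the value of $u$ almost solves the Shapley equation of a round, whatever the discount rate $\lambda$. A player can therefore change his discount rate between rounds at almost no cost, which is what the strategy of Mertens and Neyman requires.\medskip

We begin with the pattern. For a finite probability vector $u$ and $\lambda\in[0,1]$, let $u^\lambda$ be the concatenation $(\lambda u,(1-\lambda)u)$.

\begin{lem}\label{lem-self}
For all $q\in\NN$ and $\eta>0$ there is a rational probability vector $u$ with the following property. For each $\lambda\in\{0,\frac1q,\ldots,1\}$, one can insert zeros into $u$ and $u^\lambda$ to obtain vectors of equal length at $\ell^1$-distance at most $\eta$.
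\end{lem}

\begin{proof}
Let $F$ be the set of integers $\prod_p p^{e_p}$, where $p$ runs over the primes up to $q$ and $0\leq e_p<J$. For $j\in\{1,\ldots,q\}$, multiplication by $q/j$ changes each exponent by at most $q$. So we can take $J$ so large that, for each such $j$, a fraction at least $1-\eta/2$ of the numbers $d\in F$ satisfy $dq/j\in F$.

Order $\QQ^2$ lexicographically. Let $P=\{(i/d,d)\colon d\in F,\ i=1,\ldots,d\}$, and let $\rho$ be the probability on $P$ that gives mass $1/(d|F|)$ to $(i/d,d)$. Let $u$ list these masses in the order of the points.

The cases $\lambda=0$ and $\lambda=1$ are trivial. For the other values of $\lambda$, define
\[\phi(x,d)=\Big(\lambda x,\frac d\lambda\Big),\qquad \psi(x,d)=\Big(\lambda+(1-\lambda)x,\frac d{1-\lambda}\Big).\]
Both maps are strictly increasing, and all of $\phi(P)$ precedes all of $\psi(P)$. Hence $u^\lambda$ lists, in order, the masses of $\rho'=\lambda\,\rho\circ\phi^{-1}+(1-\lambda)\,\rho\circ\psi^{-1}$.

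If $d'=d/\lambda$ belongs to $F$, then $\phi(i/d,d)=(i/d',d')$ belongs to $P$, and has mass $1/(d'|F|)$ under both $\rho$ and $\rho'$. If $d''=d/(1-\lambda)$ belongs to $F$, then $\psi(i/d,d)=((d''-d+i)/d'',d'')$ belongs to $P$, and has mass $1/(d''|F|)$ under both. So $\rho$ and $\rho'$ coincide on a set of mass at least $1-\eta/2$, and $\|\rho-\rho'\|_1\leq\eta$. Listing both along the union of their supports gives the required vectors.
\end{proof}

A \emph{system of rounds} consists of stages $T_1<T_2<\cdots$ and evaluations $\beta_1,\beta_2,\ldots$, with $\beta_k$ supported in \emph{round} $k$, the interval $[T_k,T_{k+1})$. Let $D_k$ be the set of multiples of $2^{-k}$ in $[0,1]$.

\begin{lem}\label{lem-rounds}
Consider a precompact game and a block sequence $(\theta_n)$. There are a system of rounds, in which each $\beta_k$ is a convex combination of the $\theta_n$, and a function $f:S\to[0,1]$, such that for all $k\in\NN$ and $\lambda\in D_k$
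\[\big\|V_{T_k,T_{k+1}}\big(\lambda\beta_k,(1-\lambda)f\big)-f\big\|\,\leq\,4\cdot2^{-k}.\]
\end{lem}

\begin{proof}
Let $t(n)$ be the first stage after the support of $\theta_n$. For a rational probability vector $a=(a_1,\ldots,a_m)$ and indices $n_0<n_1<\cdots<n_m$, let
\[G_a(n_0,\ldots,n_m)\,=\,V_{t(n_0)}(a_1\theta_{n_1}+\cdots+a_m\theta_{n_m}).\]
These functions lie in a norm-compact set $\mathcal K\subseteq[0,1]^S$. Given $a$ and $j\in\NN$, partition $\mathcal K$ into finitely many sets of diameter at most $1/j$. By Ramsey's theorem, every infinite set of indices has an infinite subset on whose increasing tuples $G_a$ stays in one cell. There are countably many pairs $(a,j)$. After passing to a diagonal subsequence of $(\theta_n)$, we may therefore assume that for every $a$ there is $W(a)\in\mathcal K$ with
\[\lim_{N\to\infty}\ \sup_{N\leq n_0<\cdots<n_m}\|G_a(n_0,\ldots,n_m)-W(a)\|\,=\,0.\]
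Inserting zeros into $a$ only adds indices on which $G_a$ does not depend, so it does not change $W(a)$. By \Eqref{eq-lip}, $\|W(a)-W(a')\|\leq\|a-a'\|_1$ for vectors of equal length.

Let $u_k$ be given by Lemma~\ref{lem-self} for $q=2^k$ and $\eta=2^{-k-1}$. Then $\|W(u_k^\lambda)-W(u_k)\|\leq2^{-k-1}$ for $\lambda\in D_k$. As the sets $D_k$ increase, this remains true if $(u_k)$ is replaced by a subsequence. By compactness we may thus assume that $\|W(u_k)-f\|\leq2^{-k-1}$ for some $f\in\mathcal K$ and all $k$. So there is $N_k$ such that
\begin{equation}\label{eq-close}
\|G_a(n_0,\ldots,n_m)-f\|\,\leq\,2\cdot2^{-k}
\end{equation}
whenever $n_0\geq N_k$, and $a=u_k$ or $a=u_k^\lambda$ with $\lambda\in D_k$.

Choose nonempty finite sets of indices $E_0,E_1,\ldots$, each lying before the next, such that for $k\geq1$ the size of $E_k$ is the length of $u_k$ and $\max E_{k-1}\geq N_k$. Let $T_k=t(\max E_{k-1})$. Let $\beta_k$ be the combination of the $\theta_n$, $n\in E_k$, whose coefficients in increasing order of $n$ are given by $u_k$. This is a system of rounds.

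Fix $k$ and $\lambda\in D_k$. Let $\beta'$ be a combination with the same coefficients $u_k$ over a set of indices that lies after $E_k$. By \Eqref{eq-dp},
\[V_{T_k}\big(\lambda\beta_k+(1-\lambda)\beta'\big)\,=\,V_{T_k,T_{k+1}}\big(\lambda\beta_k,(1-\lambda)V_{T_{k+1}}(\beta')\big).\]
The left-hand side is within $2\cdot2^{-k}$ of $f$, by \Eqref{eq-close} with $a=u_k^\lambda$ and $n_0=\max E_{k-1}$. So is $V_{T_{k+1}}(\beta')$, by \Eqref{eq-close} with $a=u_k$ and $n_0=\max E_k$. Now apply \Eqref{eq-lip}.
\end{proof}

The next lemma adapts the argument of Mertens and Neyman [1981] to rounds, with the inverse-square rule of Blackwell and Ferguson [1968]. We let $f$ depend on the round for use in Section~\ref{sec-concluding}.

\begin{lem}\label{lem-mn}
Consider any game, a system of rounds and functions $f_k:S\to[0,1]$. Suppose that
\begin{equation}\label{eq-fix}
\big|V_{T_k,T_{k+1}}\big(\lambda\beta_k,(1-\lambda)f_{k+1}\big)(s)-f_k(s)\big|\,\leq\,4\cdot2^{-k}
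\end{equation}
for all $k\in\NN$, all $\lambda\in D_k$ and all states $s$ reachable at stage $T_k$. Then the game has a $w$-uniform value for $w=\sum_k\beta_k$.
\end{lem}

\begin{proof}
Let $v_k=V_{1,T_k}(0,f_k)(s^*)$. By \Eqref{eq-dp} and \Eqref{eq-fix} with $\lambda=0$, we have $|v_{k+1}-v_k|\leq4\cdot2^{-k}$. So $v_k$ has a limit $v$, and $|v_k-v|\leq8\cdot2^{-k}$. Exchanging the players and replacing $r_t$ and $f_k$ by $1-r_t$ and $1-f_k$ preserves the hypothesis and turns $v$ into $1-v$. It therefore suffices to find a strategy for player 1.

Fix $\ep\in(0,1)$. Let $H=1+8/\ep$, and take $\ell$ with $10\cdot2^{-\ell}\leq\ep$. For $k\geq\ell$ define the random variables
\[x_k=\beta_k(r),\qquad z_k=f_k(s_{T_k}),\qquad d_k=x_k-z_{k+1}+\ep\in[-1,2],\]
\[y_\ell=H,\qquad y_{k+1}=\max\{H,y_k+d_k\},\qquad \lambda_k=y_k^{-2}.\]
Note that $y_k$ is known at stage $T_k$. Before stage $T_\ell$, player 1 plays optimally for $V_{1,T_\ell}(0,f_\ell)$. In round $k\geq\ell$ he plays a Markov optimal strategy for $V_{T_k,T_{k+1}}(\lambda\beta_k,(1-\lambda)f_{k+1})$, where $\lambda$ is $\lambda_k$ rounded down to $D_k$. This strategy is Borel, since $D_k$ is finite.

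Fix any strategy of player 2, and write $\EE_k$ for the conditional expectation given the history at stage $T_k$. We have $\EE[z_\ell]\geq v_\ell\geq v-\ep$. The rounding costs at most $2^{-k}$, so \Eqref{eq-fix} gives $\EE_k[\lambda_kx_k+(1-\lambda_k)z_{k+1}]\geq z_k-5\cdot2^{-k}$. Equivalently,
\[\EE_k[z_{k+1}-z_k+\lambda_kd_k]\,\geq\,\ep\lambda_k-5\cdot2^{-k}.\]
Since $y_{k+1}\geq y_k+d_k\geq8/\ep$, we also have
\[\frac1{y_k}-\frac1{y_{k+1}}\,\geq\,\frac1{y_k}-\frac1{y_k+d_k}\,=\,\lambda_k\Big(d_k-\frac{d_k^2}{y_k+d_k}\Big)\,\geq\,\lambda_k\Big(d_k-\frac\ep2\Big).\]
Hence $Z_k=z_k-1/y_k-10\cdot2^{-k}$ satisfies
\[\EE_k[Z_{k+1}-Z_k]\,\geq\,\tfrac\ep2\,\lambda_k.\]
So $(Z_k)_{k\geq\ell}$ is a submartingale with values in $[-2,1]$, and $\EE[Z_\ell]\geq v-3\ep$. It has an almost sure limit $Z_\infty$, and $\EE[Z_k]\geq v-3\ep$ for $\ell\leq k\leq\infty$. Moreover $\EE[\sum_k\lambda_k]\leq6/\ep$. Thus the number $R$ of rounds $k\geq\ell$ with $y_k=H$ satisfies $\EE[R]\leq6H^2/\ep$.

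If $y_{k+1}>H$ then $d_k=y_{k+1}-y_k$, and otherwise $d_k\geq-1\geq y_{k+1}-y_k-1$. Therefore $\sum_{k=\ell}^{m-1}d_k\geq y_m-y_\ell-R\geq-R$. For a stage $n$ in round $m>\ell$ we obtain
\[M_n^w(r)\,\geq\,\frac1m\sum_{k=\ell}^{m-1}x_k\,\geq\,\frac1m\sum_{k=\ell+1}^{m}Z_k-\ep-\frac Rm.\]
Taking expectations gives $\EE[M_n^w(r)]\geq v-5\ep$ for all $n$ beyond a bound that does not depend on the strategy of player 2. Taking limits first gives $\EE[\liminf_nM_n^w(r)]\geq\EE[Z_\infty]-\ep\geq v-4\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $m_n=2^{n^2}$. Let $\theta^*_n$ be uniform on $(m_{n-1},m_n]$, and let $\gamma_n$ be uniform on $[1,m_n]$. Then
\begin{equation}\label{eq-ces}
\|\theta^*_n-\gamma_n\|_1\,=\,2m_{n-1}/m_n\,\leq\,2^{1-n}.
\end{equation}
Apply Lemma~\ref{lem-rounds} to the block sequence $\Theta^*=(\theta_n^*)$, and then Lemma~\ref{lem-mn} with $f_k=f$. From every initial state the game has a $w'$-uniform value, where $w'=\sum_k\beta_k=\sum_nc_n\theta^*_n$ with $c_n\in[0,1]$ and $\sum_nc_n=\infty$.

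Let $w=\sum_nc_n\gamma_n$. This sequence is positive and nonincreasing, it is bounded by $\sum_n1/m_n$, and its sum is infinite. By \Eqref{eq-ces}, $\|w-w'\|_1<\infty$. Hence $M_n^w-M_n^{w'}$ tends to $0$ uniformly on $[0,1]^\NN$, and the $w'$-uniform value is also a $w$-uniform value. Finally, any charge that follows $w$ is patient and gives the game a value.
\end{proof}

\subsection{One charge for many games}

Lemma~\ref{lem-rounds} accepts any block sequence, so games can be treated one after another.

\begin{thm}\label{thm-many}
For every family of at most $\aleph_1$ precompact games, there is a patient charge under which each of them has a value. If the continuum hypothesis holds, there is a patient charge under which every precompact game has a value.
\end{thm}

\begin{proof}
For a block sequence $\Theta=(\theta_n)$, let $C(\Theta)$ be the set of charges $\mu$ such that $\mu(g)\leq\limsup_n\theta_n(g)$ for every bounded $g$. This set is closed, and it is nonempty because it contains the accumulation points of $\Theta$. If $\Theta'$ refines $\Theta$, then $C(\Theta')\subseteq C(\Theta)$. By \Eqref{eq-ces}, every charge in $C(\Theta^*)$ is patient.\smallskip

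\noindent\textsc{Claim:} \textit{Given a precompact game, every block sequence $\Theta$ has a refinement $\Theta'$ such that the game has a value under each charge in $C(\Theta')$.}\smallskip

\noindent\textsc{Proof of Claim:} Apply Lemmas~\ref{lem-rounds} and~\ref{lem-mn} to $\Theta$, obtaining a $w$-uniform value for $w=\sum_k\beta_k$. Let $\theta'_j$ be the average of the $\beta_k$ with $j!<k\leq(j+1)!$. If $n$ is the last stage of round $(j+1)!$, then the evaluations $\theta_j'$ and $M_n^w$ are at $\ell^1$-distance $2/(j+1)$. Hence each $\mu\in C(\Theta')$ satisfies the second inequality in \Eqref{eq-follow}, and the first follows by passing to $-g$. So $\mu$ follows $w$, which proves the claim.\smallskip

List the family as $(\Gamma_\alpha)_{\alpha<\omega_1}$, allowing repetitions. We define block sequences $\Theta^\alpha$ by recursion. At step $\alpha$, take a common refinement of the countable chain formed by $\Theta^*$ and the earlier sequences, and refine it as in the claim for $\Gamma_\alpha$. The nonempty compact sets $C(\Theta^\alpha)$ decrease, so they have a common element. This charge is patient and gives every $\Gamma_\alpha$ a value.

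Up to relabeling there are only $2^{\aleph_0}$ games, since a game is described by countably many closed subsets of the Hilbert cube and countably many continuous functions. This gives the second statement.
\end{proof}

\section{Non-existence of the value}\label{sec-nonex}

\subsection{Consistently, no charge serves all precompact games}

The \emph{filter dichotomy} is the following statement. For every proper filter $\mathcal F$ on $\NN$ that contains the cofinite sets, there is a finite-to-one map $h:\NN\to\NN$ such that $\{X\colon h^{-1}(X)\in\mathcal F\}$ is either the filter of cofinite sets or an ultrafilter. It is consistent relative to ZFC (Blass and Laflamme [1989]).

\begin{thm}\label{thm-fd}
Assume the filter dichotomy. For every diffuse charge $\mu$ there is a game with four states, two actions for each player, and stage-dependent rewards and transitions, that has no value under $\mu$. Hence, if ZFC is consistent, it neither proves nor refutes that some diffuse charge gives a value to all precompact games.
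\end{thm}

\begin{proof}
The second statement follows from the first and Theorem~\ref{thm-many}. The first follows from two claims.\smallskip

\noindent\textsc{Claim 1:} \textit{There is a partition of $\NN$ into consecutive finite intervals $I_1,I_2,\ldots$ such that the diffuse charge $\nu(X)=\mu(\bigcup_{n\in X}I_n)$ takes only the values $0$ and $1$.}\smallskip

\noindent\textsc{Proof of Claim 1:} Take $h$ for the filter of sets of $\mu$-measure 1. The charge $\mu\circ h^{-1}$ is diffuse, so in an uncountable almost disjoint family of infinite sets, some set has measure $0$. Its complement has measure $1$ and is not cofinite. So the second alternative holds, and $\mu\circ h^{-1}$ takes only the values $0$ and $1$.

Partition $\NN$ into consecutive finite intervals $K_1,K_2,\ldots$ such that each fiber of $h$ that meets $K_n$ is contained in $K_1\cup\cdots\cup K_{n+1}$. Let $\kappa(t)$ be the least $n$ such that the fiber containing $t$ meets $K_n$. Then $t\in K_{\kappa(t)}\cup K_{\kappa(t)+1}$. Since $\kappa$ is a function of $h$, every set $\kappa^{-1}(X)$ has measure $0$ or $1$. In particular, $\kappa$ has constant parity on a set of measure 1. Merge $K_n$ with $K_{n+1}$ for each $n$ of this parity. On that set, $\kappa(t)$ determines which of the new intervals contains $t$. So every union of new intervals has measure $0$ or $1$.\smallskip

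We now play the Big Match once per interval. The states are $0,1,0^*,1^*$, and the initial state is $0$. Player 1 can continue or stop, and player 2 chooses $L$ or $R$. At the first stage of an interval, in states $0$ and $1$, the next state is given by the table
\[\begin{array}{c|cc} & L & R\\\hline \text{continue} & 0 & 1\\ \text{stop} & 1^* & 0^*\end{array}\]
In all other cases the state does not change. The reward at each stage is the digit in the name of the next state.

That ultrafilters can destroy the value of the Big Match was shown by Neyman [2026]. The first half of the next proof is his Lemma 8. For the second half we use a direct argument in place of his outer measures.\smallskip

\noindent\textsc{Claim 2:} \textit{Under $\mu$, the upper value is at least $\frac12$ and the lower value is $0$.}\smallskip

\noindent\textsc{Proof of Claim 2:} Given $\tau$, let $q_n$ be the probability of $L$ at the start of $I_n$ when player~1 always continues. Let him stop at the start of the first $I_n$ with $q_n>\frac12$, if there is one. Then the expected reward is at least $\frac12$ at every stage.

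Now fix $\sigma$. For $X\subseteq\NN$, let $\tau_X$ play $L$ at the start of each $I_n$ with $n\in X$, and $R$ at all other stages. Let $\pi_n(X)$ be the probability under $(\sigma,\tau_X)$ that the transition to a starred state is made at the start of $I_n$. It depends only on $X\cap[1,n)$, and $\sum_n\pi_n(X)\leq1$. Call $\sum_{n\in X}\pi_n(X)$ the \emph{load} of $X$. The load bounds the expected reward throughout $\bigcup_{n\in X}I_n$. So it bounds $u_\mu(\sigma,\tau_X)$ if $\nu(X)=1$.

Fix $m\in\NN$. We build sets $X_0,\ldots,X_m$ by considering $n=1,2,\ldots$ in turn. At step $n$, call an index $i$ \emph{open} if the load of $X_i$ so far is less than $1/m$. Choose an open $i$ that minimizes $\pi_n(X_i)$, and put $n$ into $X_i$ provided that $\pi_n(X_i)\leq1/m$.

An open index always exists. Indeed, if $j$ is open at step $n$, then it was open at all earlier steps. So the sum of all loads after step $n$ is at most $\sum_{k\leq n}\pi_k(X_j)\leq1$, and one of the $m+1$ loads is less than $1/m$. Consequently some $j$ stays open forever. As $\pi_n(X_j)\to0$, all but finitely many $n$ are put into some set. Thus $\nu(X_i)=1$ for some $i$. The load of $X_i$ is at most $2/m$, and $m$ is arbitrary.
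\end{proof}

Claim 2 does not use the filter dichotomy. It applies in ZFC to the limit of $\Theta^*$ along a free ultrafilter, which is a patient charge. So ``some patient charge'' in Theorem~\ref{thm-main} cannot be replaced by ``every patient charge''. Note also that in this game $V_1(\theta)(0)=\frac12$ for every evaluation $\theta$: player 2 can mix uniformly, and player 1 has the reply given above.

\subsection{A game that has no value under any diffuse charge}

Here we work in ZFC. We rely on the following theorem.\footnote{See Theorem 3.2 and its proof for $p=2$, in the numbering of arXiv:math/9204213. One takes two of the almost orthogonal asymptotic sets $C_k$ constructed there. They are invariant under changes of sign of the coordinates.}

\begin{thm}[Odell and Schlumprecht {[}1994{]}]\label{thm-os}
For every $\eta>0$ there are subsets $C$ and $C'$ of the unit sphere of $\ell^2$, each at distance zero from the unit sphere of every infinite-dimensional closed subspace, such that $\sum_t|\xi_t\xi'_t|\leq\eta$ for all $\xi\in C$ and $\xi'\in C'$.
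\end{thm}

Fix $\delta>0$ with $1/\delta\in\NN$, and take $\eta=\delta^2$. Squaring the coordinates of the vectors in $C$ and $C'$ gives two sets $\mathcal X$ and $\mathcal Y$ of probability vectors on $\NN$ with these properties:
\begin{itemize}
\item[(P1)] $\sum_t\min\{x_t,y_t\}\leq\delta^2$ for all $x\in\mathcal X$ and $y\in\mathcal Y$.
\item[(P2)] Every block sequence has a convex combination within $\ell^1$-distance $\delta$ of an element of $\mathcal X$, and one within $\ell^1$-distance $\delta$ of an element of $\mathcal Y$.
\end{itemize}
Property (P1) holds because $\min\{x_t,y_t\}\leq\sqrt{x_ty_t}$. For (P2), note that the vectors $\sqrt{\theta_n}$ are orthonormal. So some finite combination $\zeta=\sum_na_n\sqrt{\theta_n}$ of norm 1 is within $\delta/2$ of some $\xi\in C$. Then $\zeta^2=\sum_na_n^2\theta_n$ is a convex combination, and $\|\zeta^2-\xi^2\|_1\leq\|\zeta-\xi\|_2\|\zeta+\xi\|_2\leq\delta$. The same applies to $C'$.\medskip

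\noindent\textbf{The price game.} Player 1 sets a price $c_t$ for each stage $t\geq4$, and player 2 buys stages out of a total budget $\delta$. The reward is $0$ at a stage that is bought, and $1$ at any other stage. To keep the action sets finite, prices are spelled out in advance, as follows.

Let $J_j=[2^j,2^{j+1})$. For $j\geq2$, a \emph{price list} for $J_j$ is a vector of the form $\delta2^{-j-i}(n_t)_{t\in J_j}$, where $i\in\{0,\ldots,j\}$ and the $n_t$ are nonnegative integers with sum at most $2^{j+1}/\delta$. The number of price lists is at most
\[(j+1)\,2^{2^j+2^{j+1}/\delta}\,\leq\,Q^{2^{j-2}},\qquad\text{where }Q=2^{8+8/\delta}.\]
Fix a map from the words of length $2^{j-2}$ in an alphabet of $Q$ letters onto the price lists for $J_j$. The rules are:
\begin{itemize}
\item At each odd stage, player 1 chooses a letter. For $j\geq2$, the $2^{j-2}$ letters chosen during $J_{j-1}$ name a price list $(c_t)_{t\in J_j}$. The list is accepted if some $x\in\mathcal X$ satisfies $c_t\leq x_t$ for all $t\in J_2\cup\cdots\cup J_j$. Otherwise it is replaced by the zero list.
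\item At each even stage $t\geq4$, player 2 chooses a subset of $\{t,t+1\}$ to buy. The purchase is void if it would bring her total spending above $\delta$. Nothing happens at stage 2.
\end{itemize}
The state is the history of actions. Along every play, the prices up to any given stage are dominated by a single element of $\mathcal X$.\medskip

\noindent\textbf{Intuition:} If the evaluation is close to $\mathcal X$, player 1 can charge for each stage what it is worth, and the budget buys very little. If it is close to $\mathcal Y$, then by (P1) almost all valuable stages are necessarily cheap, and player 2 buys them. By (P2), no amount of averaging removes either kind of evaluation.

\begin{thm}\label{thm-counter}
For every $\ep\in(0,\frac12)$ there is a homogeneous game of perfect information, with countably many states, a bounded finite number of actions, deterministic transitions and rewards in $\{0,1\}$, such that:
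\begin{itemize}
\item[(i)] for every $\sigma$ there is $\tau$ with $\EE_{\sigma,\tau}[r_t]\leq\ep$ for all sufficiently large $t$;
\item[(ii)] for every $\tau$ there is $\sigma$ with $\EE_{\sigma,\tau}[r_t]\geq1-\ep$ for all sufficiently large $t$.
\end{itemize}
Hence, under every diffuse charge, the lower value is at most $\ep$ and the upper value is at least $1-\ep$.
\end{thm}

\begin{proof}
Take the price game with $4\delta\leq\ep$, and fix $j_0\geq2$ with $2^{1-j_0}\leq\delta$. In both claims below, $\theta$ is an evaluation that vanishes before stage $2^{j_0}$.\smallskip

\noindent\textsc{Claim 1:} \textit{If $\|\theta-x\|_1\leq\delta$ for some $x\in\mathcal X$, then player 1 can ensure $\theta(r)\geq1-\ep$.}\smallskip

\noindent\textsc{Proof of Claim 1:} For $j\geq2$ let $\alpha_j=x(J_j)$. If $\alpha_j<2^{-j}$, player 1 names the zero list for $J_j$. Otherwise he takes $i\in\{0,\ldots,j\}$ with $2^{-i}\leq\alpha_j<2^{1-i}$, and rounds each $x_t$, $t\in J_j$, down to a multiple of $\delta2^{-j-i}$. The result is a price list. All his lists are dominated by $x$, so they are accepted, and in both cases
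\[\sum_{t\in J_j}(x_t-c_t)\,\leq\,\delta\alpha_j+2^{-j}.\]
Let $U$ be the set of bought stages in the support of $\theta$. Then
\[1-\theta(r)\,=\,\theta(U)\,\leq\,\delta+x(U)\,\leq\,\delta+\sum_{t\in U}c_t+\sum_{j\geq j_0}(\delta\alpha_j+2^{-j})\,\leq\,4\delta.\]

\noindent\textsc{Claim 2:} \textit{If $\|\theta-y\|_1\leq\delta$ for some $y\in\mathcal Y$, then player 2 can ensure $\theta(r)\leq\ep$.}\smallskip

\noindent\textsc{Proof of Claim 2:} Player 2 buys stage $t\geq4$ exactly when $c_t\leq\delta y_t$. She spends at most $\delta$, so no purchase is void. Consider any resulting play, and let $U$ be the set of stages in the support of $\theta$ that are not bought. Some $x\in\mathcal X$ dominates the prices on this finite set, so $\delta y_t\leq\min\{x_t,y_t\}$ for $t\in U$. By (P1), $y(U)\leq\delta$. Hence $\theta(r)=\theta(U)\leq2\delta$.\smallskip

We now prove (i). Fix $\sigma$, and let $K\subseteq[0,1]^\NN$ be the set of streams $(\EE_{\sigma,\tau}[r_t])_{t\in\NN}$ as $\tau$ varies. The set $K$ is convex by Kuhn's theorem. It is compact in the product topology, being a continuous image of the compact set of behavioral strategies.

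Suppose that (i) fails for $\sigma$, and let $N\geq2^{j_0}$. Then no $g\in K$ satisfies $g_t\leq\ep$ for all $t\geq N$. By compactness, there is $N'$ such that $\min_{g\in K}\max_{N\leq t\leq N'}g_t>\ep$. By the minimax theorem, there is an evaluation $\theta$ supported in $[N,N']$ with
\begin{equation}\label{eq-sep}
\theta(g)>\ep\qquad\text{for all }g\in K.
\end{equation}
As $N$ is arbitrary, there is a block sequence of such evaluations. Every convex combination of its terms also satisfies \Eqref{eq-sep}. By (P2), one of these combinations is within $\delta$ of an element of $\mathcal Y$. This contradicts Claim 2.

Statement (ii) follows in the same way, by fixing $\tau$, considering the streams $(1-\EE_{\sigma,\tau}[r_t])_{t\in\NN}$, and using $\mathcal X$ and Claim 1.
\end{proof}

\section{Concluding remarks}\label{sec-concluding}

\noindent\textbf{I. The order of integration.} Flesch et al.~[2026] point out that aggregating the realized rewards before taking the expectation is problematic, as $\mu(r)$ need not be measurable. For the charges constructed in Theorems~\ref{thm-main} and~\ref{thm-many} this does not affect the value. For each game in question, $\mu$ follows some $w$ for which the $w$-uniform value $v$ exists. So $\mu(r)$ lies between the Borel functions $\liminf_nM_n^w(r)$ and $\limsup_nM_n^w(r)$. Assign to each pair of strategies any payoff between the inner and the outer expectation of $\mu(r)$. By \Eqref{eq-path}, the resulting game has the same value $v$.

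In the price game, by contrast, the order matters even for classical criteria. With payoff $\EE[\limsup_n\frac1n\sum_{t\leq n}r_t]$ the game has a value, by Borel determinacy (Martin [1975]). With payoff $\limsup_n\EE[\frac1n\sum_{t\leq n}r_t]$ it has none, by Theorem~\ref{thm-counter}. The same holds for $\liminf$.\medskip

\noindent\textbf{II. The role of distortion.} Say that a real function on evaluations \emph{stabilizes} if, for every $\eta>0$, every block sequence has a refinement on whose convex hull the function varies by at most $\eta$. Consider a game with finite action sets and deterministic transitions. If all the functions $\theta\mapsto V_t(\theta)(s)$ stabilize, then the game has a value under some diffuse charge.

To see this, refine countably many times and take a common refinement $(\theta_n)$. For all $t$ and $s$ there is then a number $h_t(s)$ such that $V_t(\theta)(s)\to h_t(s)$ as $N\to\infty$, uniformly over convex combinations $\theta$ of $\theta_N,\theta_{N+1},\ldots$. Let $T_1=1$. Given $T_k$, only finitely many states are reachable at that stage. Choose $N$ so large that $\theta_N$ vanishes before $T_k$ and the error is at most $2^{-k}$ for $t=T_k$ at these states. Let $\beta_k=\theta_N$, and let $T_{k+1}$ be the first stage after its support. Applying \Eqref{eq-dp} to $\lambda\beta_k+(1-\lambda)\theta_n$ and letting $n\to\infty$ gives \Eqref{eq-fix} with $f_k=h_{T_k}$. So Lemma~\ref{lem-mn} applies.

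Consequently, every game as in Theorem~\ref{thm-counter} yields a Lipschitz function on the positive part of the unit sphere of $\ell^1$ that does not stabilize. The existence of such functions is at the heart of the solution of the distortion problem.\medskip

\noindent\textbf{III. Limits of the results.} The weights in Theorem~\ref{thm-main} come from Ramsey's theorem and are not explicit. The value may depend on the patient charge, as it already does for an uncontrolled stream of rewards whose averages diverge. Finally, Theorem~\ref{thm-fd} uses a game that is not homogeneous. We do not know whether ZFC proves that one charge serves all homogeneous games with finitely many states, or all homogeneous hidden stochastic games. By Theorem~\ref{thm-many}, it does prove this for the homogeneous hidden stochastic games with rational data, since there are only countably many.

\section*{References}

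\noindent Blackwell D, Ferguson TS [1968]: The Big Match. \emph{Annals of Mathematical Statistics} 39, 159--163.\medskip

\noindent Blass A, Laflamme C [1989]: Consistency results about filters and the number of inequivalent growth types. \emph{Journal of Symbolic Logic} 54, 50--56.\medskip

\noindent Bolte J, Gaubert S, Vigeral G [2015]: Definable zero-sum stochastic games. \emph{Mathematics of Operations Research} 40, 171--191.\medskip

\noindent Brunel A, Sucheston L [1974]: On $B$-convex Banach spaces. \emph{Mathematical Systems Theory} 7, 294--299.\medskip

\noindent Chatterjee K, Lurie D, Saona R, Ziliotto B [2026]: Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.\medskip

\noindent Flesch J, Predtetchinski A, Sudderth W, Venel X [2026]: Optimal strategies in Markov decision processes with finitely additive evaluations. arXiv:2603.04226.\medskip

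\noindent Krivine JL [1976]: Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es. \emph{Annals of Mathematics} 104, 1--29.\medskip

\noindent Larson PB [2009]: The filter dichotomy and medial limits. \emph{Journal of Mathematical Logic} 9, 159--165.\medskip

\noindent Martin DA [1975]: Borel determinacy. \emph{Annals of Mathematics} 102, 363--371.\medskip

\noindent Matou\v{s}ek J, R\"odl V [1995]: On Ramsey sets in spheres. \emph{Journal of Combinatorial Theory, Series A} 70, 30--44.\medskip

\noindent Mertens JF, Neyman A [1981]: Stochastic games. \emph{International Journal of Game Theory} 10, 53--66.\medskip

\noindent Meyer PA [1973]: Limites m\'ediales, d'apr\`es Mokobodzki. \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Mathematics 321, 198--204.\medskip

\noindent Neyman A [2023]: Additive valuations of streams of payoffs that satisfy the time value of money principle: A characterization and robust optimization. \emph{Theoretical Economics} 18, 303--340.\medskip

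\noindent Neyman A [2026]: The Big Match under translation-invariant charges. arXiv:2610.19646.\medskip

\noindent Odell E, Rosenthal HP, Schlumprecht T [1993]: On weakly null FDD's in Banach spaces. \emph{Israel Journal of Mathematics} 84, 333--351.\medskip

\noindent Odell E, Schlumprecht T [1994]: The distortion problem. \emph{Acta Mathematica} 173, 259--281.\medskip

\noindent Renault J [2014]: General limit value in dynamic programming. \emph{Journal of Dynamics and Games} 1, 471--484.\medskip

\noindent Vigeral G [2013]: A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dynamic Games and Applications} 3, 172--186.\medskip

\noindent Ziliotto B [2016]: Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Annals of Probability} 44, 1107--1133.

\end{document}
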